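# Self-organizing maps: absence of metastable states and ordering of two-dimensional lattices with broad neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kohonen's algorithm for a two-dimensional lattice of neurons with a broad Gaussian neighborhood function. The inputs have a bounded density which is continuous and positive inside a convex body in $\mathbb R^D$ and obeys a Sard-type condition, valid for all planar and all smooth densities. We call a map ordered if one affine transformation takes every weight vector close to its own lattice site, which excludes twists and folds. For every square grid when $D\ge3$, and for almost all large rectangular grids when $D\ge2$, we prove three statements above a threshold width that depends on the lattice, the density and the tolerance. There are no metastable states. From random initial weights with a bounded joint density, the map almost surely becomes and remains ordered for every Robbins–Monro sequence of step widths. For a small constant step width $\epsilon$, its mean ordering time is $O(1/\epsilon)$. We also prove the first statement for large square grids with centrally symmetric planar inputs, such as the uniform distribution on a square. The main step is to show that the algorithm expands volume in weight space wherever disorder could persist.

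## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) attaches a *weight vector* in an input space to each neuron of a lattice, and adapts these vectors to a stream of random patterns. It is used because it tends to turn an arbitrary initial assignment into a topologically ordered one. In most applications the lattice is two-dimensional, and training starts with a broad neighborhood function, since narrow ones often leave the map twisted or folded.

Erwin et al. (1992a) explained this practice for a chain of neurons with uniform scalar inputs. By expanding about a constant neighborhood function, they showed that a broad Gaussian admits no disordered stationary states. They proposed that the absence of such *metastable states* also accounts for rapid ordering in higher dimensions.

The one-dimensional theory is now extensive (Cottrell and Fort 1987; Bouton and Pagès 1993; Benaïm et al. 1998). Much less is known about two-dimensional lattices, and the algorithm has no energy function to guide the analysis (Erwin et al. 1992b). For constant step width, Flanagan (1996) showed that a square grid reaches a state with monotone coordinates with positive probability. Fort and Pagès (1996) showed that the eight-neighbor algorithm can leave such states again. They therefore asked for *weak organization*, the property that every attracting equilibrium of the mean dynamics is ordered. The review of Cottrell et al. (1998) lists both weak organization and almost sure ordering with vanishing step width as open. We know of no later published proof of either for two-dimensional grids of arbitrary size.

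In this paper we prove both for broad Gaussians and a large class of lattices. In Sect. 2 we describe the algorithm, the assumptions and the notion of order. In Sect. 3 we show that each recurrent set of the mean dynamics is either ordered or volume-expanding, and deduce that there are no metastable states. Square grids with planar inputs need a separate argument, which we give for large grids and symmetric densities, and which applies only to stationary states. In Sect. 4 we prove almost sure ordering and bound the ordering time. The longer proofs are in the appendices.

## 2 The two-dimensional SOFM algorithm

The *lattice* is a set $S$ of $N$ points in a rectangle $[-L_1,L_1]\times[-L_2,L_2]$, with $L_1,L_2>0$. It contains the four corners and is symmetric about both axes. The main example is the $n_1\times n_2$ grid with unit spacing.

The *patterns* $v(t)\in\mathbb R^D$, $D\ge2$, are independent with law $\mu$. This law has a bounded density $P$, which is continuous and positive in the interior of a convex body $K$ and zero elsewhere. We put the origin at its mean. The function

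$$\nu(u)=\mathbb E|\langle u,v\rangle|$$

is a norm, with gradient $\phi(u)=\mathbb E[v\,\mathrm{sign}\langle u,v\rangle]$ continuous for $u\neq0$. We assume throughout that *the set of critical values of $\nu$ on the unit sphere contains no interval*. By Sard's theorem this holds if $D=2$, or if $P\in C^\infty(\mathbb R^D)$. It also holds for the uniform density on a polytope or an ellipsoid, where $\nu$ is semialgebraic.

A *state* is a family $w=(w_s)_{s\in S}\in K^N$. At step $t$ the *winner* $r$ is the neuron whose weight is nearest to $v(t)$, with ties broken by a fixed rule. The update is

$$w_s(t+1)=w_s(t)+\epsilon_t\,h(r,s)\,[v(t)-w_s(t)],\qquad h(r,s)=e^{-|r-s|^2/\sigma^2}.\tag{1}$$

The step widths $\epsilon_t\in(0,1)$ are deterministic, and $w(0)$ is independent of the patterns. We write $\lambda=2/\sigma^2$.

We call a state *$\theta$-ordered* if there is an affine map $\Pi:\mathbb R^D\to\mathbb R^2$ such that

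$$|\Pi(w_s)-s|<\theta\qquad\text{for all }s\in S.\tag{2}$$

These states form an open set $\mathcal O_\theta$. For a unit grid and $\theta\le1/3$, the coordinates of $\Pi(w_s)$ increase along rows and columns respectively. Moreover, if we cut each grid square into two triangles and interpolate $w$ linearly, then $\Pi\circ w-\mathrm{id}$ has Lipschitz constant less than $2\sqrt2\,\theta<1$. The interpolated map is therefore an embedding of the whole rectangle.

Our hypothesis on the lattice concerns its projection onto a diagonal. Put

$$r_0=(L_1,L_2),\qquad \ell=|r_0|,\qquad \eta=r_0/\ell,\qquad \xi=(L_2,-L_1)/\ell,$$

and let $s_\eta,s_\xi$ be the coordinates of $s$ in this basis. The neurons with a common value of $s_\eta$ form a *level*. Let $\eta_0<\eta_1<\cdots$ be these values, and let $g_k$ be the least value of $|s_\xi-s'_\xi|$ for $s$ in level $k-1$ and $s'$ in level $k$. Define

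$$\zeta=\frac1\ell\sum_k\frac{g_k^2}{\eta_k-\eta_{k-1}},\qquad 
\chi=\inf_{e,e'}\frac1{\nu(e)}\int_{e^\perp}\langle v,e'\rangle^2P(v)\,dS>0,\tag{3}$$

where $e,e'$ range over orthonormal pairs. We call $S$ *admissible* if at least one of the following holds:

- (L1) $D\ge3$, and some level contains at least two neurons.
- (L2) $\chi\zeta\ge3N$.

**Proposition 1.** *Fix the density $P$.*

1. *If $D\ge3$, every $n\times n$ grid with $n\ge2$ is admissible.*
2. *If $D\ge2$, the proportion of pairs $(n_1,n_2)\in\{2,\dots,n\}^2$ whose grid is admissible tends to one as $n\to\infty$.*
3. *If $D\ge2$ and $\vartheta>0$ is irrational, the $n\times n$ grid with spacings $1$ and $\sqrt\vartheta$ is admissible for all large $n$.*

The proof is given in Appendix D. The third case amounts to a square grid with an anisotropic neighborhood function, a device suggested by Geszti (1990).

## 3 Metastable states

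The average force on the weight $w_s$ is

$$V_s=\mathbb E[h(r,s)(v-w_s)].\tag{4}$$

When weights coincide, it depends on how ties are broken. Let $\mathcal V(w)$ be the set of values of (4) over all choices of a nearest neuron, randomized choices included. This set is compact and convex, and $\mathcal V$ has a closed graph. A *solution* is an absolutely continuous curve with $\dot w\in\mathcal V(w)$ almost everywhere.

A state is *stationary* if $0\in\mathcal V(w)$. It is *stable* if, in addition, all solutions starting sufficiently near it remain in any prescribed neighborhood of it. Given $\theta$, a *metastable state* is a stable state outside $\mathcal O_\theta$.

Since solutions need not converge, we also need a wider notion of recurrence. A nonempty compact set $\Lambda\subset K^N$ is (internally) *chain transitive* if the following holds for all $x,y\in\Lambda$ and $\delta,T>0$. There is a finite, nonempty sequence of pieces of solutions in $\Lambda$, each lasting longer than $T$, which leads from $x$ to $y$ with jumps of size at most $\delta$ at the start, at the end and between pieces. A stationary state is an example. We use three standard facts.

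- (F1) Every point of a chain transitive set lies on a solution which stays in the set for all positive and negative times (Benaïm et al. 2005, Lemma 3.5).
- (F2) If $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$, the set of limit points of (1) is almost surely chain transitive (ibid., Proposition 1.3 and Theorem 3.6).
- (F3) Let $\epsilon_t=\epsilon$, and give each step the duration $\epsilon$. For fixed $T$ and $\delta$, the probability that the path on $[0,T]$ is uniformly within $\delta$ of some solution tends to one as $\epsilon\to0$, uniformly in the initial state (Roth and Sandholm 2013).

Each update contracts the weights towards the pattern. However, it also separates states which have different winners, so that some states are never produced by a given pattern. To measure this effect, let $G_\epsilon(w)$ be the set of patterns $v$ for which *no* neuron $r$ satisfies

$$\frac{|v-w_r|}{1-\epsilon}<\frac{|v-w_s|}{1-\epsilon h(r,s)}\qquad\text{for all }s\ne r.\tag{5}$$

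Define the lower semicontinuous function

$$Q(w)=\liminf_{\epsilon\to0,\;w'\to w}\ \mu(G_\epsilon(w'))/\epsilon\ \in[0,\infty].$$

**Lemma 1.** *If $w(0)$ has a density bounded by $M$, then for every $T$*

$$\mathbb E\exp\Big(\sum_{t<T}\mu\big(G_{\epsilon_t}(w(t+1))\big)\Big)\le M|K|^N\prod_{t<T}(1-\epsilon_t)^{-ND}.\tag{6}$$

*Proof.* Fix $v$ and $\epsilon$. Almost every state has a unique winner. On the states with unique winner $r$, the update is affine with determinant at least $(1-\epsilon)^{ND}$, and the updated state satisfies (5). Since (5) forces $r$ to be the unique nearest neuron, the images for different $r$ are disjoint. None of them contains a state $w'$ with $v\in G_\epsilon(w')$.

Now average over $v$. A measure on $K^N$ with density at most $M$ is sent to one with density at most $M(1-\epsilon)^{-ND}[1-\mu(G_\epsilon(w'))]$. After multiplication by $\exp\mu(G_\epsilon(w'))$, the density is still at most $M(1-\epsilon)^{-ND}$. Iterating and integrating over $K^N$ gives (6). ∎

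Thus the algorithm cannot remain where $Q$ exceeds $ND$ by a fixed amount. This is a form of Liouville's volume argument, which underlies the density criterion of Rantzer (2001) for smooth flows. Our main theorem shows that it applies wherever disorder is recurrent.

**Theorem 1.** *Let $S$ be admissible and $\theta>0$. There is a $\sigma_0=\sigma_0(S,P,\theta)$ such that for $\sigma\ge\sigma_0$ every chain transitive set $\Lambda$ satisfies*

$$\Lambda\subset\mathcal O_\theta\qquad\text{or}\qquad Q\ge ND+3\ \text{ on }\Lambda.$$

The proof is given in Appendix B. Like the analysis of Erwin et al. (1992a), it starts from an expansion in $\lambda$. To first order the map is affine,

$$w_s\approx\lambda(L_1s_1u_1+L_2s_2u_2),\qquad \dot u_i=\phi(u_i)-u_i.\tag{7}$$

Here $u=\phi(u)$ is the fixed-point equation of $L^1$ principal component analysis (Kwak 2008).

For a two-dimensional lattice, this first order does not yield an ordered map. The vectors $u_1$ and $u_2$ evolve independently, and nothing in (7) keeps them from becoming parallel. For uniform inputs on an ellipsoid with a unique longest axis, *every* stable state of (7) collapses the lattice onto a segment. We show that the patterns in a thin slab across this segment then keep the map open, with length of order $\lambda$ and width of order at least $\lambda^2$, and that such a map still satisfies (2). The remaining recurrent states are thinner still, and they have large $Q$.

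**Lemma 2.** *A stationary state $w^*$ with $Q(w^*)\ge ND+3$ is not stable.*

*Proof.* There is a neighborhood of $w^*$ on which $\mu(G_\epsilon)\ge(ND+2)\epsilon$ for all small $\epsilon$. Suppose that $w^*$ is stable, and draw $w(0)$ uniformly from a sufficiently small neighborhood. By (F3), the first $T/\epsilon$ steps stay in the larger neighborhood with probability tending to one. Then (6) gives $e^{2T}\le M|K|^N$ for every $T$, which is impossible. ∎

**Corollary 1.** *Under the conditions of Theorem 1 there are no metastable states.*

Proposition 1 does not cover the isotropic square grid with planar inputs. For this classical case we have the following result, proven in Appendix C.

**Theorem 2.** *Let $D=2$ and $P(-v)=P(v)$. There is an $n_0(P)$ such that, for every $n\ge n_0$ and $\theta>0$, the $n\times n$ grid has no metastable states once $\sigma\ge\sigma_0(n,P,\theta)$.*

Corollary 1 and Theorem 2 establish weak organization in the sense of Fort and Pagès (1996), with $\mathcal O_\theta$ as the set of organized states.

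## 4 Ordering and its rate

### 4.1 Decreasing step width

**Theorem 3.** *Assume the conditions of Theorem 1. Let $w(0)$ have a density on $K^N$, and let $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$. Then, with probability one, $w(t)$ is $\theta$-ordered for all sufficiently large $t$.*

The initial weights may, for example, be independent samples from $\mu$.

*Proof.* By conditioning on the sets where the initial density is at most $M$, we may assume that it is bounded. By (F2), the limit set $\Lambda$ is almost surely chain transitive.

On the event that $Q\ge ND+3$ on $\Lambda$, compactness gives $\mu(G_{\epsilon_t}(w(t+1)))\ge(ND+2)\epsilon_t$ for all large $t$. On this event

$$\prod_{t<T}(1-\epsilon_t)^{ND}\exp\mu\big(G_{\epsilon_t}(w(t+1))\big)\longrightarrow\infty .$$

By (6) and Fatou's lemma, the event has probability zero. Theorem 1 now places $\Lambda$ in the open set $\mathcal O_\theta$. ∎

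### 4.2 Ordering time

Let the *ordering time* $t_\theta$ be the first $t$ with $w(t)\in\mathcal O_\theta$.

**Theorem 4.** *Assume the conditions of Theorem 1, and let $w(0)$ have a bounded density. There are constants $C,\epsilon_0>0$, which may depend on $S,P,\theta,\sigma$ and the bound on this density, such that for every constant step width $\epsilon\le\epsilon_0$*

$$\Pr(t_\theta>t)\le Ce^{-\epsilon t}\qquad\text{for all }t.$$

*In particular, $\mathbb E\,t_\theta=O(1/\epsilon)$.*

*Proof.* Consider a solution which avoids $\mathcal O_\theta$ forever. Its limit set is chain transitive (Benaïm et al. 2005, Theorem 3.6), so $Q\ge ND+3$ on that set. By lower semicontinuity there is an integer $T\ge1$ with

$$\int_0^TQ\,d\tau>(ND+\tfrac52)T.\tag{8}$$

There is also a $T_0$ such that every solution avoiding $\mathcal O_\theta$ on $[0,T_0]$ satisfies (8) for some integer $T\le T_0$. Otherwise a locally uniform limit of counterexamples would, by Fatou's lemma, violate (8) for every $T$. Concatenating such intervals, we find a $T_1$ such that

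$$\int_0^{T_1}Q\,d\tau>(ND+2)T_1$$

for all solutions avoiding $\mathcal O_\theta$ on $[0,T_1]$.

Divide the steps into blocks of length $m=\lceil T_1/\epsilon\rceil$. Call a block *bad* if it avoids $\mathcal O_\theta$ and yet contributes less than $(ND+2)\epsilon m$ to the sum in (6). By Fatou's lemma, a sequence of bad blocks with $\epsilon\to0$ cannot converge uniformly to a solution. The solutions on $[0,T_1]$ form a compact set. Hence, by (F3), the conditional probability of a bad block given the past is at most some $p(\epsilon)\to0$.

Let $t=km$ and $\delta=1/(2ND+4)$. The probability that at least $\delta k$ of the first $k$ blocks are bad is at most $(2p^\delta)^k$, which is at most $e^{-\epsilon t}$ for small $\epsilon$. If fewer are bad and $t_\theta>t$, then the sum in (6) is at least $(ND+\frac32)\epsilon t$. By Markov's inequality this has probability at most $M|K|^Ne^{-\epsilon t}$ for small $\epsilon$. Since $\epsilon m\le T_1+1$, the bound extends to all $t$. ∎

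## 5 Summary and discussion

Erwin et al. (1992a) attributed the success of broad neighborhood functions to the absence of metastable states. We have confirmed this explanation for admissible two-dimensional lattices, which include all square grids with inputs of dimension at least three. Ordering takes place on the time scale of the mean dynamics and needs no rare sequence of patterns. For this reason it survives even a rapidly decreasing step width such as $1/(t+2)$.

The results have several limits. The threshold $\sigma_0$ comes from compactness arguments, and we have not shown that it is comparable to the side of the lattice. For the isotropic square grid with planar inputs, we have excluded metastable states under the conditions of Theorem 2, but have not proven almost sure ordering. We do not claim that the weights converge to a single state. Finally, the ordered maps have diameter of order $\sigma^{-2}$ for a fixed lattice. Whether order is preserved while the neighborhood is narrowed and the map expands is a separate question.

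## Appendix A: lower bounds for Q

In the appendices $\lambda\le1$, and $c,C$ denote positive constants which depend only on $S$ and $P$ unless stated otherwise. We fix an open ball $B$ about the origin whose closure lies in the interior of $K$.

Suppose that $r$ is nearest to $v$ and that $s\neq r$. From (5),

$$|v-w_s|^2-|v-w_r|^2\le2\epsilon\,(1-h(r,s))\,|v-w_r|^2\quad\Longrightarrow\quad v\in G_\epsilon(w).\tag{9}$$

**Lemma 3.** *Let the weights be distinct, and let $F_{rs}$ be the common face of the Voronoi cells of $r$ and $s$. Then*

$$Q(w)\ge Q_0(w):=\sum_{\{r,s\}}2(1-h(r,s))\int_{F_{rs}}\frac{|v-w_r|^2}{|w_r-w_s|}P(v)\,dS.\tag{10}$$

*Proof.* Take a compact piece of the relative interior of $F_{rs}$, inside the interior of $K$. For $w'\to w$ and $\epsilon\to0$, condition (9) and the same condition with $r,s$ exchanged describe a layer near this piece. Its thickness is

$$(1+o(1))\,2\epsilon(1-h(r,s))\,|v-w_r|^2/|w_r-w_s|.$$

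The layers of different faces are disjoint. Integrate, and let the pieces exhaust the faces. ∎

**Lemma 4.** *In some orthonormal frame, let $U=[0,\rho]\times[-\rho,\rho]\times\prod_{i=3}^D[-\rho_i,\rho_i]$. Let $\Gamma$ be a set of at least two neurons whose weights have diameter less than $\rho/32$. Suppose that, for every $z$ in the convex hull of these weights, $z+U\subset B$ and only neurons of $\Gamma$ are nearest to points of $z+U$. Then*

$$Q(w)\ge c\,\lambda\rho^2|U|/\delta,\qquad\delta=\max_{r,s\in\Gamma;\ x,y\in U}|\langle w_r-w_s,x-y\rangle|.$$

*In particular, $Q(w)=\infty$ if two weights coincide in $B$.*

*Proof.* The hypotheses are open in $w$, so it suffices to show that $\mu(G_\epsilon(w))\ge c|U|\min(1,\epsilon\lambda\rho^2/\delta)$.

Consider the open Voronoi cells formed by $\Gamma$ alone. Some point $z$ of the convex hull lies in none of them: take a repeated weight, or a tie point on the segment between two weights. The cells are convex, so none contains two points symmetric about $z$. Each therefore covers at most half of the base $\{x_1=z_1\}$ of the box $z+U$.

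Draw $X$ uniformly from this base, and $Y$ independently and uniformly from the opposite face. With probability at least $1/2$, they do not lie in a common cell, and then the segment $XY$ contains a tie point. With probability at least $1/4$, this happens and also $|X_2-z_2|\ge\rho/4$. In that case the segment stays at distance at least $\rho/16$ from $z$, and hence at least $\rho/32$ from the weights of $\Gamma$.

Along $(1-\tau)X+\tau Y$, the gap between the two smallest squared distances to these weights is $2\delta$-Lipschitz in $\tau$. It vanishes at the tie point. Since $1-h(r,s)\ge c\lambda$, condition (9) holds for a set of $\tau\in[0,1]$ of measure at least $c\min(1,\epsilon\lambda\rho^2/\delta)$.

For uniform $\tau$, the point $(1-\tau)X+\tau Y$ has density at most $2^{D-1}/|U|$. Since $P\ge c$ on $B$, the bound follows. For the last assertion, let $\Gamma$ consist of all neurons sharing the weight, and take a small box. ∎

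## Appendix B: proof that recurrent sets are ordered or volume-expanding

Throughout, $\Lambda$ is chain transitive. Time derivatives are taken almost everywhere along solutions in $\Lambda$. The symbol $o(1)$ refers to an arbitrary sequence with $\lambda\to0$ of sets $\Lambda$, states in them and choices of winners. Such estimates are therefore uniform.

The second part of the next lemma is a variant of the Lyapunov function argument of Benaïm et al. (2005).

**Lemma 5.** *Let $f$ be continuous on $\Lambda$, and locally Lipschitz along solutions in the range of values considered. Let $\gamma>0$.*

1. *If $\dot f\le-\gamma f$ whenever $f>\beta$, where $\beta>0$, then $f\le\beta$ on $\Lambda$.*
2. *If $\alpha<\beta$ and $\dot f\ge\gamma$ whenever $\alpha<f<\beta$, then either $f\le\alpha$ on $\Lambda$ or $f\ge\beta$ on $\Lambda$.*

*Proof.* If the first claim failed, $f$ would be unbounded along a backward solution supplied by (F1).

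For the second claim, a solution which starts with $f>\alpha$ has $f\ge\beta$ at all times after $(\beta-\alpha)/\gamma$. Suppose that $f(x)>\alpha$. Join $x$ to any $y\in\Lambda$ by pieces longer than this time, with small jumps. By induction, every piece starts with $f>\alpha$ and ends with $f\ge\beta$. Letting the jumps tend to zero gives $f(y)\ge\beta$. ∎

### B.1 Expansion

Put $Z_s=\mathbb E\,h(r,s)=1+O(\lambda)$. Since $\mathbb Ev=0$, we have $\dot w_s=-Z_sw_s+O(\lambda)$. By Lemma 5, $w_s=O(\lambda)$ on $\Lambda$. Expanding $h$ gives

$$\dot w_s=-w_s+\lambda(F_0+Fs)+\lambda^2R_s,\qquad F=\mathbb E[v\,r^{\mathsf T}],\quad F_0=-\tfrac12\mathbb E[|r|^2v].$$

Here $R_s$ is a linear combination, with bounded scalar coefficients, of $w_s/\lambda$ and the vectors $m_r=\mathbb E[v\,\mathbf 1\{r\text{ wins}\}]$.

Write

$$w_s=\lambda(a_0+As)+\lambda^2q_s,$$

where the first term is the least-squares affine fit over $S$. Then

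$$\dot a_0=-a_0+F_0+\lambda R^0,\qquad\dot A=-A+F+\lambda R^1,\qquad\dot q_s=-q_s+R^2_s.\tag{11}$$

The vectors $R^0$, $R^2_s$ and the columns of $R^1$ are fixed linear combinations of the $R_s$. By Lemma 5, $a_0$, $A$ and $q_s$ are $O(1)$ on $\Lambda$.

Denote the columns of $A$ by $L_iu_i$. The winner maximizes

$$\langle v,As\rangle+\lambda\langle v,q_s\rangle-|w_s|^2/(2\lambda),\tag{12}$$

whose last two terms are $O(\lambda)$. Comparison with the best corner gives

$$0\le L_i|\langle v,u_i\rangle|-r_i\langle v,u_i\rangle\le C\lambda.$$

Since $S$ is finite, it follows that

$$r_i=L_i\,\mathrm{sign}\langle v,u_i\rangle\qquad\text{unless }|\langle v,u_i\rangle|\le C\lambda.\tag{13}$$

### B.2 The columns

Let $\nu_0$ be the minimum of $\nu$ on the unit sphere. By (11) and (13),

$$\frac{d}{d\tau}|u_i|\ge-|u_i|+\nu_0-\frac{C\lambda}{|u_i|}-C\lambda .$$

For a suitable $C_1$ and small $\lambda$, the right side is at least $\nu_0/4$ when $C_1\lambda<|u_i|<\nu_0/2$. By Lemma 5, each column is either *short* on all of $\Lambda$, meaning $|u_i|\le C_1\lambda$, or *long* on all of $\Lambda$, meaning $|u_i|\ge\nu_0/2$.

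**Lemma 6.** *For small $\lambda$, if some column is short, then $Q\ge c/\lambda$ on $\Lambda$.*

*Proof.* We apply Lemma 4 with all $\rho_i=\rho$ a small constant, and with $\delta=O(\lambda^2)$. If both columns are short, take $\Gamma=S$.

Otherwise, say that only $u_2$ is short. Take $\Gamma=\{s:s_1=L_1\}$, whose weights have diameter $O(\lambda^2)$, and let the first axis of $U$ point along $u_1$. For $z$ in the convex hull of these weights and $s\notin\Gamma$,

$$z-w_s=\lambda L_1(L_1-s_1)u_1+O(\lambda^2).$$

For $v\in z+U$ and $r\in\Gamma$, this gives $|v-w_s|^2-|v-w_r|^2\ge(c-C\rho-C\lambda)\lambda^2>0$, as required. ∎

From now on both columns are long. By (13), the winner is a corner except with probability $O(\lambda)$. Hence $F_0=O(\lambda)$, and so $a_0=O(\lambda)$ on $\Lambda$. Also,

$$\dot u_i=-\nabla\mathcal E(u_i)+O(\lambda),\qquad\mathcal E(u)=\tfrac12|u|^2-\nu(u).$$

We claim that

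$$\phi(u_i)-u_i=o(1),\qquad\text{and hence}\qquad\dot u_i=o(1).\tag{14}$$

Fix $\delta>0$. The gradient of $\mathcal E$ is uniformly continuous on the annulus containing the long columns. For small $\lambda$, a solution starting with $|\nabla\mathcal E(u_i)|\ge\delta$ therefore lowers $\mathcal E(u_i)$ by some $\delta'>0$ which does not depend on $\lambda$.

The critical values of $\mathcal E$ are the numbers $-\nu(e)^2/2$, with $e$ critical for $\nu$ on the sphere. They form a compact set without interior. Choose finitely many nondegenerate closed intervals free of critical values, such that every interval of length $\delta'$ in the range of $\mathcal E$ on the annulus contains one of them in its interior. For small $\lambda$, Lemma 5 applies to $-\mathcal E(u_i)$ on each of them. So $\mathcal E(u_i)$ cannot vary by $\delta'$ on $\Lambda$. This proves (14).

### B.3 Nearly parallel columns

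Put $e=u_1/|u_1|$, and split each vector as $x=x_\parallel e+x_\perp$. After reflecting $S$ if necessary, we may assume that $\langle u_1,u_2\rangle\ge0$ at the state considered. Then

$$As=a\,s_\eta+b\,s_\xi,\qquad b=\frac{L_1L_2}{\ell}(u_1-u_2),\qquad a=\ell u_1-\frac{L_2}{L_1}b.$$

The functions $|b_\parallel|$ and $|b_\perp|$ are continuous on $\Lambda$, because the reflection does not change them when $\langle u_1,u_2\rangle=0$.

Call a sequence of states *flat* if $\lambda\to0$ and $b\to0$. Put $\omega=\lambda+|b|$, and put $e'=b_\perp/|b_\perp|$ when $b_\perp\ne0$. The next lemma describes the transverse force. It is related to the instability behind the dimension selection effect of Ritter and Schulten (1988).

**Lemma 7.** *Assume (L2), or that some level contains at least two neurons. There are constants $c_1\in(0,1]$ and $\beta_0>0$ such that the following hold along every flat sequence.*

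1. *$(R_s)_\perp=o(1)$ and $(q_s)_\perp=o(1)$.*
2. *$(F\xi)_\parallel=O(\omega^2)$.*
3. *If $|b_\perp|/\omega$ stays away from zero, then $\liminf\langle F\xi,e'\rangle/|b_\perp|\ge c_1$. If also $|b_\perp|\le\beta_0\lambda$, this lower limit is at least $3$.*

*Proof.* By (13), the winner is $r_0\,\mathrm{sign}(v_\parallel)$ outside a set of measure $o(1)$. Using (14), we get

$$m_{\pm r_0}=\pm\phi(e)/2+o(1)=\pm u_1/2+o(1),$$

and all other $m_r$ are $o(1)$. Also $w_s/\lambda=\ell s_\eta u_1+o(1)$. Hence $(R_s)_\perp=o(1)$.

Follow a solution in $\Lambda$ backward for a fixed time $T$. By (14), the columns change by $o(1)$, so the same estimate holds throughout this time, with the same $e$. Integrating (11) gives $|(q_s)_\perp|\le Ce^{-T}+o(1)$. This proves part 1.

Next, $F\xi=\mathbb E[v\,r_\xi]$. If $|\langle v,a\rangle|\ge C\omega$, the winner is $\pm r_0$, so that $r_\xi=0$. The remaining slab has measure $O(\omega)$, and $v_\parallel=O(\omega)$ on it. This proves part 2.

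For part 3, pass to a subsequence along which $a$ and $e'$ converge, and

$$|b_\perp|/\omega\to\gamma>0,\qquad \lambda|a|^2/\omega\to\kappa\ge0.$$

We use the same letters for the limits. By (14), in the limit $|a|=\ell\nu(e)$.

On the slab, write $v=v'+\omega x\,a/|a|^2$ with $v'\perp a$. By part 1, the score (12) divided by $\omega$ converges to

$$x s_\eta+y s_\xi-\tfrac12\kappa s_\eta^2,\qquad y=\gamma\langle v',e'\rangle.$$

For $y\ne0$ this has a unique maximizer $s^*$ for all but finitely many $x$. Put $\psi_\kappa(y)=\int_{\mathbb R}s^*_\xi\,dx$. A hyperplane through the origin meets $\partial K$ in a null set of that hyperplane, so dominated convergence gives

$$\frac{\langle F\xi,e'\rangle}{|b_\perp|}\longrightarrow\frac1{\ell\nu(e)}\int_{e^\perp}\langle v',e'\rangle^2\,\frac{\psi_\kappa(y)}{y}\,P(v')\,dS.\tag{15}$$

The function $\psi_\kappa$ is odd because $S=-S$. It is nondecreasing because $s^*_\xi$ is nondecreasing in $y$. It also satisfies $\psi_{t\kappa}(ty)=t\psi_\kappa(y)$ for $t>0$.

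For $\kappa=0$ and $y=1$, the maximizers are $\pm r_0$ and the corner with $s_\xi>0$, which wins on an interval of $x$. Therefore

$$\psi_1(y)/y=\psi_{1/y}(1)\to\psi_0(1)>0\qquad\text{as }y\to\infty.$$

For $\kappa=1$ and $y=0$, every level wins on an interval of $x$. There are two cases.

- If some level contains at least two neurons, then $\psi_1$ jumps at zero, and $\psi_1(y)/y\to\infty$ as $y\to0$.
- Otherwise, for small $y$, the boundary between consecutive levels moves by $-y\,\Delta s_\xi/\Delta s_\eta$. This changes $\psi_1$ by $y(\Delta s_\xi)^2/\Delta s_\eta$. Summing gives $\psi_1(y)=\ell\zeta y$, and (L2) holds by assumption.

In both cases $\psi_1(y)/y\ge3\ell/\chi$ for small $y\neq0$. By monotonicity and scaling, $\psi_\kappa(y)/y\ge c$ for all $\kappa\ge0$ and $y\ne0$. With (3) and (15), this gives $c_1$. If $|b_\perp|\le\beta_0\lambda$, then $\kappa>0$ and $|y|/\kappa\le C\beta_0$. For small $\beta_0$, the limit in (15) is then at least $3$. ∎

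### B.4 Order or collapse

**Lemma 8.** *Assume the hypothesis of Lemma 7. Let $\lambda\to0$, and let each $\Lambda$ contain a state outside $\mathcal O_\theta$ and a state with $Q<ND+3$. Then both columns are eventually long. Uniformly on $\Lambda$, we have $b_\parallel=O(\lambda)$, $b_\perp=o(\lambda)$, and*

$$(w_s)_\parallel=\lambda\ell|u_1|s_\eta+O(\lambda^2),\qquad(w_r-w_s)_\perp=o(\lambda^2).\tag{16}$$

*Proof.* The columns are long by Lemma 6. Along a flat sequence $\dot e=o(1)$, so (11) and Lemma 7 give

$$\begin{aligned}
\frac d{d\tau}|b_\parallel|&\le-|b_\parallel|+C_2\lambda+o(\omega),\\
\frac d{d\tau}|b_\perp|&=-|b_\perp|+\langle F\xi,e'\rangle+o(\omega)\qquad(b_\perp\ne0).
\end{aligned}\tag{17}$$

Put $C_3=2C_2/c_1$, and define

$$f=\frac{|b_\perp|}{\max(|b_\parallel|,\,C_3\lambda)}.$$

*Step 1: for a small constant $\beta\le\beta_0/C_3$, every sequence with $f\le\beta$ is flat.* Otherwise we obtain limits $u_i=\phi(u_i)$, with $\langle u_1,u_2\rangle\ge0$, whose difference $d=u_1-u_2\ne0$ satisfies $|d_\perp|\le\beta|d_\parallel|$. We have

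$$\langle u_2,u_1\rangle=\langle\phi(u_2),u_1\rangle\le\nu(u_1)=|u_1|^2,$$

and likewise $\langle u_1,u_2\rangle\le|u_2|^2$. Hence $0\le\langle d,u_1\rangle\le|d|^2$. Together with $\langle u_1,u_2\rangle\ge0$, this gives $0<d_\parallel\le|u_1|\le(1+\beta^2)d_\parallel$. It follows that $|u_2|\le(\beta+\beta^2)|u_1|$. This is impossible for small $\beta$, since both columns are long and bounded.

*Step 2: for each fixed $\alpha\in(0,\beta)$ and small $\lambda$, either $f\le\alpha$ on $\Lambda$ or $f\ge\beta$ on $\Lambda$.* Consider states with $\alpha<f<\beta$. They are flat by Step 1, and $|b_\perp|\ge c\alpha\omega$, so part 3 of Lemma 7 applies.

If $|b_\parallel|>C_3\lambda$, then (17) gives

$$\frac d{d\tau}\log f\ge(-1+c_1)+(1-c_1/2)-o(1)=c_1/2-o(1).$$

If $|b_\parallel|\le C_3\lambda$, then $|b_\perp|\le\beta_0\lambda$, and the denominator of $f$ has derivative zero at almost all such times. Then $\frac d{d\tau}\log f\ge2-o(1)$. The claim follows from Lemma 5.

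*Step 3: for small $\lambda$, states with $f\ge\beta$ are $\theta$-ordered.* The least singular value of $A$ is at least $c|b_\perp|$. So its Moore–Penrose left inverse $A^+$ has norm at most $C/|b_\perp|$. The vector $A^+e$ is bounded, since $e$ is a bounded multiple of the first column of $A$. Taking $\Pi(x)=A^+(x/\lambda-a_0)$, we obtain

$$|\Pi(w_s)-s|=\lambda|A^+q_s|\le C\lambda+C\lambda\,|(q_s)_\perp|/|b_\perp|.$$

Here $|b_\perp|\ge c\omega$. Along a flat subsequence, the right side tends to zero by Lemma 7. Along a subsequence with $|b|$ bounded below, it is $O(\lambda)$.

*Step 4.* By hypothesis, Step 3 rules out $f\ge\beta$ on $\Lambda$. By Step 2, therefore, $f\to0$ uniformly on $\Lambda$. Now (17) gives $\frac d{d\tau}|b_\parallel|\le-|b_\parallel|/4$ whenever $|b_\parallel|>C_3\lambda$. By Lemma 5, $|b_\parallel|\le C_3\lambda$ on $\Lambda$, and hence $b_\perp=o(\lambda)$. Together with $a_0=O(\lambda)$ and $(q_s)_\perp=o(1)$, this proves (16). ∎

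### B.5 Proof of Theorem 1

If the theorem fails, there is a sequence as in Lemma 8, and so a sequence of states which satisfy (16) and have $Q<ND+3$. We may assume that $e$ converges.

By (16), the levels divide $K$ into slabs. Up to boundary errors $o(\lambda)$, level $k$ wins where $v_\parallel$ is closer to $\lambda\ell|u_1|\eta_k$ than to the corresponding number for any other level.

Under (L1), apply Lemma 4 to a level with at least two neurons. Let the third axis of $U$ be $e$, with $\rho_3=c\lambda$, and let all other sides be small constants. Then $|U|\ge c\lambda$, and $\delta=o(\lambda^2)$ by (16). Hence $Q\to\infty$, a contradiction.

Under (L2), the weights are distinct by Lemma 4, and we use (10). Almost every line $v'+\mathbb Re$, with $v'\in e^\perp$ in a fixed compact subset of the interior of $K$, crosses a face $F_{rs}$ between levels $k-1$ and $k$ for every $k$. It does so at $v_\parallel=O(\lambda)$. On such a face,

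$$2(1-h(r,s))\ge(1-o(1))\lambda g_k^2,\qquad\frac{dS}{|w_r-w_s|}=\frac{dv'}{|(w_r-w_s)_\parallel|}.$$

Since $|u_1|=\nu(e)+o(1)$, Fatou's lemma and (16) give

$$\liminf Q\ge\frac{\zeta}{\nu(e)}\int_{e^\perp}|v'|^2P\,dS\ge(D-1)\chi\zeta\ge3N(D-1)\ge ND+4,$$

where the last step uses $N\ge4$. This is again a contradiction. ∎

## Appendix C: proof that stable states of planar square grids are ordered

Fix a large $n$, and suppose that metastable states exist along a sequence $\lambda\to0$. Lemma 2 gives $Q<2N+3$. The middle level has $n$ neurons, so Lemmas 7 and 8 apply, and (16) holds. By Lemmas 3 and 4, the weights are distinct and $Q_0$ is bounded.

We show that stability bounds $Q_0$ by an absolute constant, while stationarity forces it to be of order at least $n$. The constants $c,C$ may depend on $n$; constants called absolute do not.

*Step 1: separation of the weights.* Stationarity gives

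$$w_s=\frac{\mathbb E\big[v\,e^{\lambda\langle r,s\rangle-\lambda|r|^2/2}\big]}{\mathbb E\big[e^{\lambda\langle r,s\rangle-\lambda|r|^2/2}\big]}.$$

By Taylor's formula in $\lambda s$, for every fixed $m$,

$$w_s=(\text{a polynomial in }s\text{ of degree at most }m)+O(\lambda^{m+1}).\tag{18}$$

Consider a group of at least two weights, at distance at least $\rho$ from all others, with $\rho\le C\lambda$. Its diameter is at least $c\lambda\rho^3$. Indeed, either the diameter is at least $c\rho$, or Lemma 4 applies with a box of sides comparable to $\rho$, and $Q$ is bounded.

In particular, each level with at least two neurons has diameter at least $c\lambda^4$. By (18) with $m=5$ and Lagrange interpolation, so do any six weights of one level. Weights of different levels are at least $c\lambda$ apart.

Let $\delta_1\le\delta_2\le\cdots$ be the distances from one weight to the others. We have shown that $\delta_5\ge c\lambda^4$. Also $\delta_j\ge c\lambda\delta_{j+1}^3$. This is clear if $\delta_j\ge\delta_{j+1}/2$, and otherwise it follows from the bound for groups. Thus

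$$|w_r-w_s|\ge c\lambda^{364}\qquad(r\ne s).\tag{19}$$

Only the fact that this exponent is absolute will matter.

*Step 2: an upper bound for $Q_0$.* The weights are distinct, and each face meets $\partial K$ in at most two points. So $V$ is differentiable at $w$. Differentiating the Voronoi cells, as in Fort and Pagès (1995), gives the Jacobian

$$(Jx)_s=-Z_sx_s+\sum_{\{r,r'\}}\big(h(r',s)-h(r,s)\big)\int_{F_{rr'}}(v-w_s)\,\frac{\langle v-w_{r'},x_{r'}\rangle-\langle v-w_r,x_r\rangle}{|w_r-w_{r'}|}\,P\,dS .$$

Thus $\operatorname{tr}(J+I)=Q_0+O(\lambda)$, and $\|J+I\|\le C\lambda^{-364}$ by (19).

The sum depends on $s$ only through $h(\cdot,s)$ and $w_s$. Replace these by polynomials in $s$ of absolutely bounded degree, with error $O(\lambda^{365})$. This shows that $J+I$ is within $O(\lambda)$ of an operator whose rank is at most an absolute constant $m_0$. So all but $m_0$ of its singular values are $O(\lambda)$.

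By the inequality of Weyl (1949), the product of the $m$ largest moduli of eigenvalues is at most the product of the $m$ largest singular values. Take $m=m_1:=365m_0+1$. It follows that all but at most $m_1$ eigenvalues of $J+I$ tend to zero. Stability requires every eigenvalue of $J+I$ to have real part at most one. Hence

$$Q_0\le m_1+o(1).\tag{20}$$

*Step 3: one winner in each half-strip.* Write $v=xe+ye'$, where now $e'$ is a unit normal to $e$. Pass to a subsequence along which this frame converges. Let $|y|<y_0$ be the chord cut from the interior of $K$ by the limiting line $x=0$. Up to errors $o(\lambda)$, each level other than the two end levels wins on a strip of width $W=\lambda\ell|u_1|/\sqrt2$ centered on its weights.

Fix a compact interval $Y\subset(0,y_0)$. Consider the faces between neurons of the same level, within the region $|x|\le C\lambda$, $|y|\in Y$. Since $Q_0$ is bounded, they satisfy

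$$\int\frac{dS}{|w_r-w_s|}\le \frac C\lambda.$$

By (16), their projections have measure $O(\lambda)$ on the $y$-axis and $o(\lambda)$ on the $x$-axis.

In the part of strip $k$ with $y\in Y$, the horizontal and vertical segments which avoid these projections form a connected set. This set has a single winner $t_k^+$, and it fills all but a fraction $o(1)$ of that part. In the same way we obtain $t_k^-$ for $y\in-Y$. Along a subsequence these neurons do not depend on $\lambda$, and then they do not depend on $Y$ either. Put $\Delta_k=(t_k^+-t_k^-)_\xi$.

Stationarity in (11), together with Lemmas 7 and 8, gives $\mathbb E[y\,r_\xi]=o(\lambda)$. On the other hand, letting $Y$ exhaust $(0,y_0)$ and using the symmetry of $P$,

$$\mathbb E[y\,r_\xi]=W\int_0^{y_0}yP(ye')\,dy\ \sum_k\Delta_k+o(\lambda).$$

Therefore

$$\sum_k\Delta_k=0.\tag{21}$$

*Step 4: the two winners of a level are far apart.* Let level $k$ have $j+1\ge2$ neurons. Let $z$ be one of its weights, and let $d$ be the diameter of its weights, so that $c\lambda^4\le d\le C\lambda^2$.

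The vectors $p$ for which $z+p$ is won by $t_k^+$ and $z-p$ by $t_k^-$ fill almost all of a rectangle with both sides at least $c\lambda$. We can therefore choose one for which $s\mapsto\langle p,w_s\rangle$ has oscillation $\Omega\ge c\lambda d$ on the level. The winners at $z\pm p$ maximize $\pm\langle p,w_s-z\rangle-|w_s-z|^2/2$. Hence

$$\langle p,w_{t_k^+}-w_{t_k^-}\rangle\ge\Omega-d^2=(1-o(1))\,\Omega.$$

By (18), the function $\langle p,w_s\rangle$ is a polynomial of degree at most five, up to an error $O(\lambda^6)=o(\Omega)$.

A polynomial $g$ of degree at most five on $\{0,\dots,j\}$ satisfies

$$|g(i)-g(i')|\le C_*\,\frac{|i-i'|}{j}\,\operatorname{osc}g$$

with an absolute $C_*$. This is trivial for $j\le5$. Otherwise it follows by interpolation at the nodes $\lfloor lj/5\rfloor$, $0\le l\le5$. Consequently,

$$c_*j\le|\Delta_k|\le\sqrt2\,j$$

with an absolute $c_*>0$.

*Step 5: a lower bound for $Q_0$.* Along the diagonal, $j$ takes the values $1,\dots,n-1,\dots,1$. For a small absolute $c'>0$ and large $n$, the consecutive levels with $j\ge c'n$ carry more than half of $\sum|\Delta_k|$. By (21), two adjacent levels among them have opposite signs of $\Delta_k$. So for one choice of sign,

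$$|t_k^\pm-t_{k+1}^\pm|\ge c_*c'n.$$

By Step 3, for all heights in $\pm Y$ outside a set of measure $o(1)$, the horizontal line passes directly from the cell of $t_k^\pm$ to that of $t_{k+1}^\pm$. Evaluate the contribution of this face to (10) as in B.5, and let $Y$ exhaust $(0,y_0)$. Since $\ell=(n-1)/\sqrt2$, this gives

$$\liminf Q_0\ge\frac{\sqrt2\,(c_*c'n)^2}{\ell\,\nu(e)}\int_0^{y_0}y^2P(ye')\,dy\ge(c_*c')^2\chi\,n .$$

For $n\ge n_0(P)$ this contradicts (20), which proves Theorem 2. ∎

## Appendix D: admissible grids

Part 1 of Proposition 1 holds because the two corners of a square other than $\pm r_0$ lie in the same level.

For part 2, fix $\delta>0$, and put $p=n_1-1$ and $q=n_2-1$. All but a proportion $O(\delta)+o(1)$ of the pairs satisfy $p,q\ge\delta n$ and $\gcd(p,q)\le1/\delta$. We consider only these pairs, and in this part constants depend only on $\delta$.

A level has at most $\gcd(p,q)+1$ neurons, so there are at least $cn^2$ levels. Their gaps add up to $2\ell\le2n$, and so at least half of the gaps are at most $C/n$. A lattice vector $z$ which crosses such a gap satisfies

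$$pz_1+qz_2=2\ell z_\eta\in\{1,\dots,\lfloor C\rfloor\}.$$

For any fixed $R$, these equations with $|z|\le R$ define finitely many lines, which contain $O(n)$ pairs $(p,q)$. For all other pairs and large $n$, each such gap has $g_k^2\ge R^2-1$. Then $\zeta\ge c(R^2-1)N$, which gives (L2) for large $R$. Letting $n\to\infty$ and then $\delta\to0$ proves part 2.

For part 3, $s_\eta$ is proportional to $i+\vartheta j$ plus a constant, where $i,j$ are the grid indices. All levels are therefore single neurons, and at least half of the $N-1$ gaps are $O(1/n)$. Since $\vartheta$ is irrational, the lengths of the lattice vectors which cross these gaps tend to infinity uniformly. Hence $\zeta/N\to\infty$, and (L2) holds for large $n$. ∎

## References

Benaïm M, Fort JC, Pagès G (1998) Convergence of the one-dimensional Kohonen algorithm. Adv Appl Probab 30:850–869

Benaïm M, Hofbauer J, Sorin S (2005) Stochastic approximations and differential inclusions. SIAM J Control Optim 44:328–348

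Bouton C, Pagès G (1993) Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. Stoch Process Appl 47:249–274

Cottrell M, Fort JC (1987) Étude d'un processus d'auto-organisation. Ann Inst Henri Poincaré 23:1–20

Cottrell M, Fort JC, Pagès G (1998) Theoretical aspects of the SOM algorithm. Neurocomputing 21:119–138; arXiv:0704.1696

Erwin E, Obermayer K, Schulten K (1992a) Self-organizing maps: stationary states, metastability and convergence rate. Biol Cybern 67:35–45

Erwin E, Obermayer K, Schulten K (1992b) Self-organizing maps: ordering, convergence properties and energy functions. Biol Cybern 67:47–55

Flanagan JA (1996) Self-organisation in Kohonen's SOM. Neural Networks 9:1185–1197

Fort JC, Pagès G (1995) On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. Ann Appl Probab 5:1177–1216

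Fort JC, Pagès G (1996) About the Kohonen algorithm: strong or weak self-organization? Neural Networks 9:773–785

Geszti T (1990) Physical models of neural networks. World Scientific, Singapore

Kohonen T (1982) Self-organized formation of topologically correct feature maps. Biol Cybern 43:59–69

Kwak N (2008) Principal component analysis based on L1-norm maximization. IEEE Trans Pattern Anal Mach Intell 30:1672–1680

Rantzer A (2001) A dual to Lyapunov's stability theorem. Syst Control Lett 42:161–168

Ritter H, Schulten K (1988) Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection. Biol Cybern 60:59–71

Roth G, Sandholm WH (2013) Stochastic approximations with constant step size and differential inclusions. SIAM J Control Optim 51:525–555

Weyl H (1949) Inequalities between the two kinds of eigenvalues of a linear transformation. Proc Natl Acad Sci USA 35:408–411
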